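# Serving Every Agent at Once in Cooperative Semi-Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study cooperative nonstochastic semi-bandits in which $N$ stochastically activated agents face the same $k$-dimensional losses but choose from different decision sets. How small can the regret of one agent be if the whole network works for it, subject only to everybody keeping sublinear regret? How much is lost when all agents must be served at once?

We attach to each agent $v$ a number $\rho_v$, determined by the activation probabilities and the faces of the decision sets. If $v$ is active with probability $q(v)$, no such policy gives it regret below order $q(v)\sqrt{\rho_vT}$ at long horizons. We then give one algorithm, Coop-FS, that meets this bound for all agents simultaneously, up to a factor $O(m_v\log(kN/q_{\min}))$. Here $m_v$ bounds the size of the actions of $v$, and the decision sets are arbitrary.

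For multiarmed and multitask bandits we obtain explicit rates that are tight up to the logarithm. They show that a bandit agent benefits, in the worst case, only from agents whose arm sets are contained in its own.

## 1 Introduction

Drivers on a road network experience the same delays but travel between different places. They cannot copy each other's routes, yet they can share what they saw on each road. This fits the cooperative semi-bandit model of Della Vecchia and Cesari (2021), except that all agents in that model have the same decision set. Their algorithm Coop-FTPL exchanges only information about single components, so it can be run even when the decision sets differ. We ask who gains from cooperation in that case.

Each agent $v$ now has its own decision set $\mathcal A_v\subset\{0,1\}^k$ and its own worst-case regret

$$
R_T(v)=\sup_{\ell_1,\dots,\ell_T}\ \max_{a\in\mathcal A_v}\ \mathbb E\left[\sum_{t=1}^T\mathbb I\{v\in\mathcal S_t\}\,\langle x_t(v)-a,\ell_t\rangle\right],
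$$

where $\mathcal S_t$ is the set of active agents and $x_t(v)$ is the action of $v$. A policy for the network is *no-regret* if $R_T(w)=o(T)$ for every agent $w$. The best that $v$ can hope for is its *ideal rate*

$$
R^\star(v)=\inf_{\text{no-regret policies}}\ \liminf_{T\to\infty}\frac{R_T(v)}{\sqrt T}.
$$

One would expect the ideal rates to be far from compatible. An agent that could explore on behalf of many others still plays only one action per round. Moreover, a policy designed for $v$ may impose regret $T^{0.99}$ on everyone else.

We show that this conflict is small. For a number $\rho_v$ defined in Section 3, every agent with at least two actions has $R^\star(v)\ge q(v)\sqrt{\rho_v}/20$ (Theorem 2). Our algorithm Coop-FS (cooperative forecast and share) guarantees

$$
R_T(v)=O\big(m_vL\,q(v)\sqrt{\rho_vT}\big)\quad\text{for all }v\text{ and }T,\qquad L=\lceil4\log_2(kN/q_{\min})\rceil
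$$

(Theorem 1). Every agent is therefore within a factor $O(m_vL)$ of its ideal rate, and this factor does not depend on $T$. For actions of bounded size, the Pareto frontier of long-horizon regrets is a single point, up to a logarithm. The same holds for multitask bandits with any number of tasks (Corollary 1). For general decision sets, the factor $m_v$ between the two bounds remains open.

Coop-FS does not need to know the numbers $\rho_v$, and it accesses the decision sets only through linear optimization.

## 2 Related work and further applications

Cesa-Bianchi, Gentile and Mansour (2019) bound the average regret of cooperating nonstochastic bandit agents, and Bar-On and Mansour (2019) bound the regret of each agent. Ito et al. (2020) treat linear bandits. Stochastic activations were studied by Cesa-Bianchi, Cesari and Monteleoni (2020) under full information and by Della Vecchia and Cesari (2021) under semi-bandit feedback. Qiu, Zhang and Cesa-Bianchi (2026) allow the losses to differ between agents. All these works assume a common action set.

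Different arm sets have been studied for stochastic losses. Yang et al. (2022) bound the total regret. The closest work in spirit is that of Baek and Farias (2021), who use Nash bargaining to divide the logarithmic cost of exploration among groups with different arms. Jung, Kannan and Lutz (2020) study agents that free-ride on the exploration of others. We know of no earlier characterization of individual worst-case regret with different decision sets, even for multiarmed bandits.

We borrow several tools.

- The forecaster is an importance-weighted form of defensive forecasting (Vovk, Takemura and Shafer, 2005; see also Foster and Hart, 2021). Noarov et al. (2023) use unbiased forecasts to serve many combinatorial decision makers under full information.
- Exploration in inverse proportion to forecast gaps goes back to Abe and Long (1999).
- The filling procedure is the one used for max-min fair rates (Bertsekas and Gallager, 1992).
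- The definition of $\rho_v$ is inspired by local observability in partial monitoring (Bartók et al., 2014).

The main new steps are Lemmas 1 and 2, which show that exploration demands that can be met one at a time can also be met together.

## 3 Cooperative semi-bandits with different decision sets

Each agent $v\in\mathcal V=\{1,\dots,N\}$ has an activation probability $q(v)>0$ and a nonempty decision set $\mathcal A_v\subset\{0,1\}^k$. Its actions have at most $m_v$ ones, where $m_v\ge1$. We write $Q=\sum_vq(v)$ and $q_{\min}=\min_vq(v)$.

An oblivious adversary fixes $\ell_1,\dots,\ell_T\in[-1,1]^k$. At each time step $t$:

1. each agent $v$ prepares an action $x_t(v)\in\mathcal A_v$;
2. each agent $v$ joins $\mathcal S_t$ with probability $q(v)$, independently of everything else;
3. each $v\in\mathcal S_t$ pays $\langle x_t(v),\ell_t\rangle$;
4. all agents observe the actions of the active agents and the losses of the components in these actions.

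Thus the communication network is complete. The agents know $T$, the activation probabilities and the decision sets, and they share a random seed.

Let $I_v$ be the set of components that are not constant on $\mathcal A_v$, and let $\langle x,y\rangle_v=\sum_{i\in I_v}x_iy_i$. For $x,x'$ in the convex hull $\mathrm{co}(\mathcal A_v)$, we have $\langle x-x',y\rangle=\langle x-x',y\rangle_v$. Components outside $\bigcup_vI_v$ affect no regret, so we assume that there are none. We also assume $k\ge2$.

For $\mu\in\mathbb R^k$, define

$$
F_v(\mu)=\operatorname*{argmin}_{a\in\mathcal A_v}\langle a,\mu\rangle,\qquad
\Delta_v(x)=\langle x,\mu\rangle-\min_{a\in\mathcal A_v}\langle a,\mu\rangle,
$$

$$
E_v(\mu)=\{i\in I_v: a_i=1\text{ for some }a\in F_v(\mu)\},\qquad
P(\mu)=\sum_{w\in\mathcal V}q(w)\,\mathrm{co}\big(F_w(\mu)\big).
$$

The dependence of the gap $\Delta_v$ on $\mu$ is left implicit. The Minkowski sum $P(\mu)$ consists of the rates at which the network can sample the components when every agent plays optimally for $\mu$.

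**Definition 1.** The number $\rho_v$ is the smallest $\rho\ge1$ such that, for every $\mu\in\mathbb R^k$, some $o\in P(\mu)$ satisfies $o_i\ge1/\rho$ for all $i\in E_v(\mu)$.

The minimum exists because the family $(F_w(\mu))_w$ takes finitely many values. Agent $v$ can cover $E_v(\mu)$ with at most $k$ of its own optimal actions, so $\rho_v\le k/q(v)$. Adding agents never increases $\rho_v$.

For bandits there is an explicit formula, proved in Appendix A.

**Proposition 1.** *Suppose that $\mathcal A_w=\{e_i:i\in K_w\}$ for every $w$. If $|K_v|\ge2$, then*

$$
\rho_v=\max\left\{1,\ \max_{\varnothing\ne S\subseteq K_v}\frac{|S|}{\sum_{w:\,K_w\subseteq K_v,\ K_w\cap S\neq\varnothing}q(w)}\right\}. \tag{1}
$$

We give three examples.

*A crowd that does not help.* Take one always-active agent for each $K$-element subset of $2K$ arms. Every arm is available to half of the agents, yet $\rho_v=K$. No agent can improve on the order $\sqrt{KT}$ that it achieves alone.

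*Routing.* Let the components be the edges of a directed acyclic graph without parallel edges. Each agent chooses a path between its own two endpoints. Suppose that for every edge $(x,y)$ some always-active agent travels from $x$ to $y$. An edge on a shortest path is itself a shortest path between its endpoints, so $\rho_v=1$ for every agent. Theorem 1 gives all agents regret $O(m_vL\sqrt T)$, which is the worst-case full-information rate up to the logarithm.

*A common decision set.* If all agents have the same set, with actions of size at most $m$, then $\rho_v\le\max\{1,k/Q\}$. Summing Theorem 1 over the agents gives network regret $O(mL\sqrt{QT(Q+k)})$. For comparison, the Coop-FTPL bound on a complete network is $O(\sqrt{mkQT(k+mQ)\log k})$.

## 4 Coop-FS and upper bound

### 4.1 The Coop-FS algorithm

At each time step, the network forms a common forecast $\mu_t$ of the loss vector. A subroutine, Share, turns the forecast into a mean action for each agent. It lowers the forecast on components that need exploration until they become optimal for some agent, and then breaks ties so as to spread the observations.

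The parameters are

$$
M=4^L,\qquad\mathcal R=\{1,4,16,\dots,M\},\qquad\theta=\frac{18L}{\sqrt T},\qquad\eta_r=\frac1{4\sqrt{rT}}\quad(r\in\mathcal R).
$$

For $u\in\mathbb R^k$ and $r\in\mathcal R$, define the *discount* componentwise by

$$
y_r(u)=\frac\theta{\sqrt r}\,(u-r)_+ .
$$

For the analysis, let $\bar r_v$ be the least power of four that is at least $\rho_v$. Since $\bar r_v<4k/q_{\min}$ and $M\ge k^8/q_{\min}$,

$$
L\ge4\qquad\text{and}\qquad M\ge4k^3\,\bar r_v. \tag{2}
$$

**Algorithm 1 (Coop-FS).** Set $n(i)=0$ for all components $i$. For $t=1,\dots,T$:

1. Draw a forecast $\mu_t\in[-1,1]^k$ as described in Section 4.3.
2. Run Share on $\mu_t$ and the counters $n(i)$, obtaining $\bar x_t(v)\in\mathrm{co}(\mathcal A_v)$ for all $v$.
3. Each agent independently draws $x_t(v)\in\mathcal A_v$ with mean $\bar x_t(v)$.
4. Receive the feedback and update the weights (4).
5. Increase $n(i)$ by one for each component that the call in line 2 declared far.

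**Algorithm 2 (Share).** The input is a forecast $\mu$ and the counters $n(i)$. Start with the guesses $r_v=1$ for all $v$.

1. Starting from $u=0$, increase all unfrozen components of $u$ at the same speed. Suppose that, for some agent $v$ and action $a\in\mathcal A_v$, their common value is at least $r_v$ and $\langle a,y_{r_v}(u)\rangle_v=\Delta_v(a)$. Then freeze every unfrozen $i\in I_v$ with $a_i=1$ and set $v(i)=v$. Continue until all components are frozen.
2. Call $i$ *far* if $u_i>M$, and *late* if it is far and $n(i)+1>T/k^2$. Set $\kappa_i=k$ if $i$ is late, and $\kappa_i=1$ otherwise. Set $s_i=u_i$ if $i$ is far. Otherwise, let $s_i$ be the least power of four that is at least $u_i$.
3. Form a weighted list of pairs. It contains every $(r,s)\in\mathcal R^2$ with $r\le s$, with weight $r/(2Ls)$. For each far $i$, it also contains $(r,s)=(r_{v(i)},s_i)$, with weight $r/(2L\kappa_is)$.
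4. For each listed pair, set $\mu^{r,s}=\mu-y_r(\min\{u,s\})$. Find points $x^{r,s}(w)\in\mathrm{co}(F_w(\mu^{r,s}))$ such that $o^{r,s}=\sum_wq(w)x^{r,s}(w)$ maximizes $\sum_i\min\{o_i,1/r\}$ over $P(\mu^{r,s})$.
5. If some $i$ has $o_i^{r,s_i}<1/r$ for $r=r_{v(i)}$, multiply this one guess by four and return to line 1.
6. For each $w$, output the weighted sum $\bar x(w)$ of the points $x^{r,s}(w)$, placing the remaining weight on an action in $F_w(\mu)$.

Roughly, $1/u_i$ is the rate at which component $i$ needs to be observed. A component that has often been far can safely be observed less often. This is what keeps $\log T$ out of the bound.

### 4.2 Sharing the exploration

Definition 1 lets each agent choose its own point of $P(\mu)$. The first lemma shows that one point serves all agents at a given level. The reason is that Definition 1 must also hold after a perturbation that draws the other agents toward components that $v$ does not need.

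**Lemma 1.** *Let $\mu\in\mathbb R^k$ and $\tau>0$, and let $o$ maximize $\sum_i\min\{o_i,\tau\}$ over $P(\mu)$. Then $o_i\ge\tau$ for every agent $v$ with $\rho_v\le1/\tau$ and every $i\in E_v(\mu)$.*

*Proof.* By optimality, there are supergradients $z_i$ of $\min\{\cdot,\tau\}$ at $o_i$ such that $\langle z,o'-o\rangle\le0$ for all $o'\in P(\mu)$.

Fix $v$ with $\rho_v\le1/\tau$, and write $E=E_v(\mu)$. Let $z'$ equal $z$ outside $E$ and zero on $E$, and put $\mu'=\mu-\delta z'$. For small $\delta>0$, each $F_w(\mu')$ is the set of maximizers of $\langle z',\cdot\rangle$ on $F_w(\mu)$. Hence every $o'\in P(\mu')$ lies in $P(\mu)$ and satisfies $\langle z',o'-o\rangle\ge0$.

The actions in $F_v(\mu)$ all agree outside $E$, so $F_v(\mu')=F_v(\mu)$. Definition 1, applied at $\mu'$, gives $o'\in P(\mu')$ with $o'_i\ge\tau$ on $E$. By the supergradient inequality,

$$
\sum_{i\in E}\big(\tau-\min\{o_i,\tau\}\big)\le\sum_{i\in E}z_i(o_i'-o_i)=\langle z,o'-o\rangle-\langle z',o'-o\rangle\le0 .
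$$

Each term on the left is nonnegative, so all of them vanish. ∎

The next lemma passes from exact ties to approximate ones and bounds what each agent pays. Let

$$
p_i=1-\prod_w\big(1-q(w)\bar x(i,w)\big)
$$

be the probability that component $i$ is observed when the output of Share is played.

**Lemma 2.** *Share terminates, and its weights sum to at most one. Let $h$ be the number of components that are far but not late. For all agents $v$ and components $i$:*

- *(a) $\langle x,y_{\bar r_v}(u)\rangle_v\le\Delta_v(x)$ for all $x\in\mathrm{co}(\mathcal A_v)$;*
- *(b) $1/p_i\le9L\kappa_iu_i$;*
- *(c) $\Delta_v(\bar x(v))\le(2+h)\,m_v\theta\sqrt{\bar r_v}$.*

*Proof.* Line 1 maintains the inequalities

$$
\langle a,y_{r_v}(u)\rangle_v\le\Delta_v(a)\qquad\text{for all }v\text{ and }a\in\mathcal A_v. \tag{3}
$$

Indeed, the left side is zero until the common value reaches $r_v$. After that, it stops growing as soon as equality holds. Every component lies in some $I_v$, so every component is eventually frozen, with $u_i\ge r_{v(i)}\ge1$.

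*Termination.* Fix $i$, and let $v=v(i)$ and $r=r_v$. Let $a$ be the action that froze $i$. Every $j\in I_v$ with $a_j=1$ was frozen no later than $i$, so $u_j\le u_i\le s_i$. The function

$$
a'\mapsto\Delta_v(a')-\big\langle a',y_r(\min\{u,s_i\})\big\rangle_v
$$

therefore vanishes at $a$. It is nonnegative on $\mathcal A_v$ by (3), and it differs from $\langle a',\mu^{r,s_i}\rangle$ by a constant. Thus $i\in E_v(\mu^{r,s_i})$.

By Lemma 1, line 5 can raise $r_v$ only if $r_v<\rho_v$. Hence $r_v\le\bar r_v$ throughout, and Share terminates.

*Weights.* The pairs in $\mathcal R^2$ have total weight at most $\frac43(L+1)/(2L)$. By (2), the pairs for far components have total weight at most $1/(2L)$. The sum is at most one because $L\ge4$.

*Part (a).* This follows from (3), linearity, and $y_{\bar r_v}(u)\le y_{r_v}(u)$.

*Part (b).* Let $o=\sum_wq(w)\bar x(w)$. At termination, the pair $(r_{v(i)},s_i)$ contributes at least $1/(2L\kappa_is_i)\ge1/(8L\kappa_iu_i)$ to $o_i$. Also, $1-p_i\le e^{-o_i}\le1/(1+o_i)$. Therefore $1/p_i\le1+1/o_i\le9L\kappa_iu_i$.

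*Part (c).* Fix a listed pair $(r,s)$ and put $y=y_r(\min\{u,s\})$. Let $b\in F_v(\mu-y)$ and $a^\star\in F_v(\mu)$. Then

$$
\Delta_v(b)\le\langle b-a^\star,y\rangle_v\le\langle b,y\rangle_v\le m_v\theta s/\sqrt r .
$$

If $r>r_v$, then $r\ge4r_v$, so $y\le y_{r_v}(u)/2$. In this case (3) gives $\Delta_v(b)\le\langle b,y\rangle_v\le\Delta_v(b)/2$, so $\Delta_v(b)=0$.

Only pairs with $r\le r_v$ therefore cost $v$ anything. Summing their weighted costs,

$$
\Delta_v(\bar x(v))\le\frac{m_v\theta}{2L}\left((L+1)\sum_{r\in\mathcal R,\,r\le r_v}\sqrt r+\sqrt{r_v}\sum_{i\text{ far}}\frac1{\kappa_i}\right)
\le\frac{2(L+1)+1+h}{2L}\,m_v\theta\sqrt{r_v}.
$$

This implies (c). ∎

### 4.3 Estimators and forecasts

From now on, a subscript $t$ marks the quantities that Share computes from $\mu_t$. Let $\mathbb E_t$ be the expectation given the past and $\mu_t$. Let $B_t(i)$ indicate that component $i$ is observed at time $t$, and set

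$$
\widehat\ell_t(i)=\frac{(1+\ell_t(i))B_t(i)}{p_t(i)}-1 .
$$

Then $\widehat\ell_t(i)\ge-1$ and $\mathbb E_t[\widehat\ell_t]=\ell_t$. Moreover,

$$
\mathbb E_t\big[(\widehat\ell_t(i)-\mu_t(i))^2\big]=(1+\ell_t(i))^2\Big(\frac1{p_t(i)}-1\Big)+(\ell_t(i)-\mu_t(i))^2\le\frac4{p_t(i)} .
$$

The forecaster controls its error along finitely many *tests*. A test $\phi$ is a rule that extracts a vector $g^\phi\in\mathbb R^k$ from a run of Share. For each $r\in\mathcal R$ we use:

- for each component $i$, the test $-\eta_r\,\mathbb I\{i\text{ is not late}\}\,e_i$;
- for each component $i$, the test $-(\eta_r/k)\,\mathbb I\{i\text{ is late}\}\,e_i$;
- for each agent $v$, the test $(\eta_r/m_v)\sum_{i\in I_v}\bar x(i,v)\,e_i$.

All these vectors have $\ell_1$-norm at most one. Define

$$
V^\phi=4\Big(\sum_i\frac{|g_i^\phi|}{\sqrt{p_i}}\Big)^2,\qquad X_t^\phi=\langle g_t^\phi,\widehat\ell_t-\mu_t\rangle .
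$$

Minkowski's inequality gives $\mathbb E_t[(X_t^\phi)^2]\le V_t^\phi$. The weights are

$$
W_t^\phi=\exp\left(\sum_{t'=1}^t\big(\min\{X_{t'}^\phi,1\}-V_{t'}^\phi\big)\right),\qquad W_t=\sum_\phi W_t^\phi. \tag{4}
$$

At time $t$, any candidate forecast $\mu$ can be passed to Share with the current counters. This determines $g^\phi(\mu)$ and $V^\phi(\mu)$, and hence

$$
G_t(\mu)=\sum_\phi\frac{W_{t-1}^\phi}{W_{t-1}}\,e^{-V^\phi(\mu)}g^\phi(\mu).
$$

To draw the forecast, set $\mu^{(1)}=0$ and let $\mu^{(j+1)}$ be the Euclidean projection of $\mu^{(j)}+G_t(\mu^{(j)})/T$ onto $[-1,1]^k$. Then draw $j$ uniformly from $\{1,\dots,J\}$, where $J=kT^2$, and set $\mu_t=\mu^{(j)}$.

**Lemma 3.** *For every loss sequence, $\mathbb E[W_T]\le e^{2L}$.*

*Proof.* We have $e^{\min\{x,1\}}\le1+x+x^2$ for all real $x$, and $e^{-V}(1+V)\le1$. Thus

$$
\mathbb E_t[W_t^\phi]\le W_{t-1}^\phi\big(1+e^{-V_t^\phi}\langle g_t^\phi,\ell_t-\mu_t\rangle\big).
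$$

Summing over the tests gives $\mathbb E_t[W_t]\le W_{t-1}(1+\langle G_t(\mu_t),\ell_t-\mu_t\rangle)$.

Since $\|G_t(\mu)\|_2\le1$ and projections are nonexpansive,

$$
\|\mu^{(j+1)}-\ell_t\|_2^2\le\|\mu^{(j)}-\ell_t\|_2^2-\frac2T\langle G_t(\mu^{(j)}),\ell_t-\mu^{(j)}\rangle+\frac1{T^2}.
$$

Telescoping yields

$$
\frac1J\sum_{j=1}^J\langle G_t(\mu^{(j)}),\ell_t-\mu^{(j)}\rangle\le\frac{kT}{2J}+\frac1{2T}=\frac1T .
$$

Hence $\mathbb E[W_T]\le(1+1/T)^TW_0\le e(2k+N)(L+1)$. This is at most $e^{2L}$, because $2k+N\le3\cdot2^{L/4}$ and $L\ge4$. ∎

### 4.4 Analysis

The regret of an agent has three parts: its gap under the forecast, the forecast error on its own actions, and the forecast error on the comparator. The last can be large when the comparator is rarely observed. Lemma 2 ensures that the comparator then has a large enough gap to compensate.

**Theorem 1.** *For all decision sets, activation probabilities and horizons $T$, Coop-FS satisfies*

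$$
R_T(v)\le520\,m_vL\,q(v)\sqrt{\rho_vT}\qquad\text{for every }v\in\mathcal V.
$$

*Proof.* Fix the losses, an agent $v$ and an action $a\in\mathcal A_v$. Abbreviate $m=m_v$, $r=\bar r_v$, $\eta=\eta_r$, $\bar x_t=\bar x_t(v)$ and $d_t=y_r(u_t)$. Let $\Delta_t$ be the gap of $v$ under $\mu_t$. The regret against $a$, divided by $q(v)$, equals

$$
\underbrace{\mathbb E\sum_t\Delta_t(\bar x_t)}_{\mathrm{(I)}}
+\underbrace{\mathbb E\sum_t\langle\bar x_t,\ell_t-\mu_t\rangle_v}_{\mathrm{(II)}}
+\underbrace{\mathbb E\sum_t\big(\langle a,\mu_t-\ell_t\rangle_v-\Delta_t(a)\big)}_{\mathrm{(III)}} .
$$

By (4), every test satisfies

$$
\sum_t\min\{X_t^\phi,1\}\le\ln W_T+\sum_tV_t^\phi. \tag{5}
$$

Lemma 3 and Jensen's inequality give $\mathbb E[\ln W_T]\le2L$.

*Term (I).* Each component is far but not late in at most $T/k^2$ rounds. Since $h_t\le k$,

$$
\sum_th_t\le T/k\qquad\text{and}\qquad\sum_th_t^2\le T. \tag{6}
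$$

Lemma 2(c) now gives $\mathrm{(I)}\le3Tm\theta\sqrt r=54\,mL\sqrt{rT}$.

*Term (II).* For every component $i$,

$$
\sqrt{\kappa_t(i)u_t(i)}\le\frac{\max\{u_t(i),r\}}{\sqrt r}=\sqrt r+\frac{d_t(i)}\theta .
$$

This is immediate when $\kappa_t(i)=1$. When $\kappa_t(i)=k$, it follows from $u_t(i)>M\ge kr$.

Consider the test for agent $v$ at level $r$. By parts (b), (a) and (c) of Lemma 2, in this order,

$$
\sqrt{V_t}\le\frac{6\eta\sqrt L}m\sum_{i\in I_v}\bar x_t(i)\Big(\sqrt r+\frac{d_t(i)}\theta\Big)
\le\frac{6\eta\sqrt L}m\Big(m\sqrt r+\frac{\Delta_t(\bar x_t)}\theta\Big)
\le6\eta\sqrt{Lr}\,(3+h_t).
$$

By (6), $\sum_t(3+h_t)^2\le16T$, so $\sum_tV_t\le36L$. Combining (5) with $x\le\min\{x,1\}+x^2/4$, we obtain

$$
\frac\eta m\,\mathrm{(II)}=\mathbb E\sum_tX_t\le2L+\frac54\cdot36L=47L .
$$

Thus $\mathrm{(II)}\le188\,mL\sqrt{rT}$.

*Term (III).* Fix a component $i$ and consider its two tests at level $r$. Both have $X_t\le2\eta\le1$, so the minimum in (5) can be dropped. At time $t$, the one that is nonzero has scale $\eta/\kappa_t(i)$. By Lemma 2(b), its $V_t$ divided by this scale is

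$$
\frac{4\eta}{\kappa_t(i)p_t(i)}\le36L\eta\,u_t(i)=\frac{\theta u_t(i)}{2\sqrt r}\le\frac{\theta\sqrt r+d_t(i)}2 .
$$

Let $A_i$ be the event that $i$ is ever late. Outside $A_i$, the second test is always zero. Divide each instance of (5) by the scale of its test and add them, using the second only on $A_i$. This gives

$$
\sum_t\big(\mu_t(i)-\widehat\ell_t(i)-d_t(i)\big)\le\frac{(1+k\,\mathbb I\{A_i\})\ln W_T}\eta+\frac{\theta\sqrt r\,T}2-\frac12\sum_td_t(i). \tag{7}
$$

On $A_i$, the component is far in more than $T/k^2$ rounds. In each of these, $d_t(i)\ge\theta M/(2\sqrt r)$. So on $A_i$, by (2),

$$
\frac12\sum_td_t(i)\ge\frac{T\theta M}{4k^2\sqrt r}\ge18Lk\sqrt{rT}\ge\frac{4Lk}\eta .
$$

The right side of (7) is therefore always at most

$$
\frac{\ln W_T+k(\ln W_T-4L)_+}\eta+9L\sqrt{rT}.
$$

By Lemma 3, $k\,\mathbb E[(\ln W_T-4L)_+]\le ke^{-4L}\mathbb E[W_T]\le1$. Taking expectations in (7),

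$$
\mathbb E\sum_t\big(\mu_t(i)-\ell_t(i)-d_t(i)\big)\le\big(4(2L+1)+9L\big)\sqrt{rT}\le18L\sqrt{rT}.
$$

Sum this over the at most $m$ components $i\in I_v$ with $a_i=1$. Since $\langle a,d_t\rangle_v\le\Delta_t(a)$ by Lemma 2(a), we get $\mathrm{(III)}\le18\,mL\sqrt{rT}$.

The three terms add up to at most $260\,mL\sqrt{rT}$, and $r\le4\rho_v$. ∎

**Computation.** A round makes $O(kT^2)$ calls to Share, and each call restarts at most $NL$ times. A pass has at most $k$ freezing events, each found by one linear program in one variable per agent. It then solves $O(L^2+k)$ linear programs in line 4. Given linear optimization oracles for the sets $\mathcal A_v$, the ellipsoid method solves these programs in time polynomial in their encoding length. It also decomposes the solutions into actions (Grötschel, Lovász and Schrijver, 1988). We have not tracked numerical precision.

**Other networks.** Suppose that the network is connected with diameter $D$, and that feedback is relayed one hop per round. We can then interleave $D$ copies of Coop-FS, each of which receives its feedback before its next turn. This multiplies the bound of Theorem 1 by at most $\sqrt D$.

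## 5 Lower bound

Under i.i.d. losses with mean $\mu$, no-regret agents must spend almost all their time in the sets $F_w(\mu)$. For a worst-case $\mu$ in Definition 1, they then observe too rarely some component that matters to $v$. The argument applies to the complete network, and hence to every network.

**Theorem 2.** *Let $|\mathcal A_v|\ge2$. There is $\gamma>0$, independent of $T$ and of the policy, with the following property. If $T\ge\rho_v$ and $\sum_wR_T(w)\le\gamma T/\rho_v$, then*

$$
R_T(v)\ge\frac{q(v)}{20}\sqrt{\rho_vT}.
$$

*In particular, $R^\star(v)\ge q(v)\sqrt{\rho_v}/20$. In the setting of Proposition 1, one can take $\gamma=1/4$.*

*Proof.* Call a component *contested* at $\mu$ if two actions in $F_v(\mu)$ disagree on it.

*Choice of the means.* Suppose first that $\rho_v>1$. By Definition 1, there is $\mu$ such that every $o\in P(\mu)$ has $o_i\le1/\rho_v$ for some $i\in E_v(\mu)$. We claim that $\mu$ can be chosen so that such an $i$ can always be taken to be contested.

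If the given $\mu$ does not have this property, there are $o\in P(\mu)$ and $i\in I_v$ such that $o_i\le1/\rho_v$ and every action in $F_v(\mu)$ contains $i$. Increase $\mu_i$ until $i$ becomes contested, and call the result $\mu'$. The increase is positive. Hence, if some action in $F_w(\mu')$ contains $i$, then every action in $F_w(\mu)$ does. It follows that $o'_i\le o_i\le1/\rho_v$ for all $o'\in P(\mu')$. So $\mu'$ has the claimed property, and we use it in place of $\mu$.

By the minimax theorem, some distribution $\pi$ on the contested components satisfies $\langle\pi,o\rangle\le1/\rho_v$ for all $o\in P(\mu)$. If instead $\rho_v=1$, take $\mu=0$ and any distribution $\pi$ on $I_v$.

Rescale so that $\|\mu\|_\infty\le1/4$. Let $\gamma$ be the smallest positive gap $\Delta_w(a)$ over all agents and actions, or $1$ if there is none. Appendix A checks the value of $\gamma$ for bandits.

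*Few observations.* Under $\mathbb P$, let the $\ell_t(i)\in\{-1,1\}$ be independent with means $\mu_i$. Put

$$
\bar o=\frac1T\sum_{t,w}q(w)\,\mathbb E[x_t(w)].
$$

Replacing each suboptimal $x_t(w)$ by an action in $F_w(\mu)$ turns $\bar o$ into a point $o\in P(\mu)$, and

$$
\|\bar o-o\|_\infty\le\frac1T\sum_{t,w}q(w)\,\mathbb P\big(x_t(w)\notin F_w(\mu)\big)\le\frac{\sum_wR_T(w)}{\gamma T}\le\frac1{\rho_v}.
$$

Let $T_i\le T\min\{1,\bar o_i\}$ be the expected number of rounds in which $i$ is observed. Whether $\rho_v>1$ or $\rho_v=1$, we obtain $\sum_i\pi_iT_i\le2T/\rho_v$.

*Change of measure.* Set $\varepsilon=\frac15\sqrt{\rho_v/T}$, and obtain $\mathbb P_{i,\pm}$ by replacing $\mu_i$ with $\mu_i\pm\varepsilon$. All means remain in $[-1/2,1/2]$. So one observation of $i$ contributes at most $4\varepsilon^2/3$ to the divergence $\mathrm{KL}(\mathbb P\,\|\,\mathbb P_{i,\pm})$ between the laws of the interaction. By the chain rule and Pinsker's inequality, their total variation distance is at most $\delta_i=\sqrt{2\varepsilon^2T_i/3}$. Jensen's inequality gives $\sum_i\pi_i\delta_i\le\sqrt{4/75}<1/4$.

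Let $f_i=\frac1T\sum_tx_t(i,v)\in[0,1]$. Under $\mathbb P_{i,+}$, the regret of $v$ against an action in $F_v(\mu)$ that omits $i$ is at least $q(v)\varepsilon T\,\mathbb E_{i,+}[f_i]$. Under $\mathbb P_{i,-}$, its regret against one that contains $i$ is at least $q(v)\varepsilon T\,\mathbb E_{i,-}[1-f_i]$. Averaging over $i\sim\pi$ and a uniform sign,

$$
R_T(v)\ge\frac{q(v)\varepsilon T}2\sum_i\pi_i(1-2\delta_i)\ge\frac{q(v)\varepsilon T}4=\frac{q(v)}{20}\sqrt{\rho_vT}.\qquad∎
$$

If the actions of each agent all have the same size, the map $\ell\mapsto(1+\ell)/2$ halves every regret. The theorem then also holds for losses in $[0,1]$, with both constants halved.

For multitask bandits, the bounds match in the action size as well.

**Corollary 1.** *Split the components into $m$ tasks. Suppose that in each task $j$, every agent $v$ chooses one arm from a set $K_{v,j}$ with at least two elements. Let $\rho_{v,j}$ be given by (1) for task $j$, and put $\Gamma_v=q(v)\sum_j\sqrt{\rho_{v,j}}$. Then $R^\star(v)\ge\Gamma_v/20$ for all $v$, and a single policy achieves $R_T(v)\le520\,L\,\Gamma_v\sqrt T$ for all $v$.*

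*Proof.* For the upper bound, run one copy of Coop-FS per task.

For the lower bound, build the random environment of Theorem 2 independently in each task. Under i.i.d. losses, the regret of each agent against its best action is a sum of nonnegative terms, one per task. Each term is thus at most the agent's worst-case regret. Conditionally on the perturbations of the other tasks, the proof of Theorem 2 therefore applies to task $j$ for all large $T$. It bounds the average $j$-th term of $v$ from below by $q(v)\sqrt{\rho_{v,j}T}/20$. Sum over $j$. ∎

When the tasks are copies of each other, $\rho_v=\rho_{v,1}$ and $\Gamma_v=m\,q(v)\sqrt{\rho_v}$. So the factor $m_v$ cannot be removed from Theorem 1.

## 6 Conclusions and open problems

The help that an agent can count on is governed by the observations that the others can supply while playing optimally for themselves. One policy delivers this help to all agents at once. Since $\rho_v$ can only decrease when agents join, no coalition can improve the long-horizon rate of a member by more than a factor $O(m_vL)$ by leaving and running its own no-regret policy.

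Three problems remain open. First, $\rho_v$ determines the ideal rate only up to $O(m_vL)$, and we do not know whether large actions can create a conflict that is polynomial in their size. Second, at short horizons many agents can jointly afford substantial suboptimal exploration, and Theorem 2 does not describe that regime. Third, Coop-FS uses the oracles of all agents many times per round. It would be useful to obtain its guarantee with the short local messages of Coop-FTPL.

## Appendix A. Proof of Proposition 1

Let $\rho$ be the right side of (1), and let $H(S)$ be the set of agents in its denominator.

*Lower bound on $\rho_v$.* Given a nonempty $S\subseteq K_v$, set $\mu_i=-1/4$ outside $K_v$, $\mu_i=0$ on $S$, and $\mu_i=1/4$ on $K_v\setminus S$. Then $E_v(\mu)=S$, and only the agents in $H(S)$ have an optimal arm in $S$. Every $o\in P(\mu)$ therefore satisfies $\sum_{i\in S}o_i\le\sum_{w\in H(S)}q(w)$. This proves $\rho_v\ge\rho$.

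*Upper bound on $\rho_v$.* Give each agent $w$ with $K_w\subseteq K_v$ a supply $q(w)$, which it may send to the arms in $K_w$. Give each arm in $K_v$ a demand $1/\rho$. By (1), the demand of each $S\subseteq K_v$ is at most the supply adjacent to it. The max-flow min-cut theorem thus gives a flow that meets all demands.

Now fix any $\mu$. An arm in $E_v(\mu)$ is optimal within $K_v$, so it is optimal for every agent that sends flow to it. Keep the flow into $E_v(\mu)$, and let each agent place the rest of its mass on any of its optimal arms. The resulting $o\in P(\mu)$ has $o_i\ge1/\rho$ on $E_v(\mu)$. Hence $\rho_v\le\rho$. ∎

Finally, when $\rho_v>1$, the proof of Theorem 2 can start from the vector $\mu$ built above for a maximizing set $S$. If $|S|\ge2$, all arms in $S$ are already contested. If $|S|=1$, that proof raises the mean of the single arm to $1/4$. In both cases all positive gaps are at least $1/4$, so $\gamma=1/4$ is admissible.
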